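# Constant-Time No-Regret Caching under an Exact Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache that stores whole objects of different sizes in a fixed space faces a 0–1 knapsack problem. Fast no-regret policies avoid this problem by enforcing the capacity only on average. Policies that enforce it at all times either compete with a fraction of the optimum or spend polynomial time per request. We introduce the quantized Budget Tree (qBT), which stores whole objects, never exceeds the capacity $C$, and takes constant expected amortized time per request. For arbitrary object sizes up to $s_{\max}$, its regret against the exact knapsack optimum is $\tilde O(\sqrt{s_{\max}CT})$, and it writes at most $\sqrt{s_{\max}CT}$ bytes in expectation. Against comparators that switch $S$ times, both bounds grow by a factor $\sqrt{S+1}$. The regret is optimal up to logarithmic factors. The main tool is a merging procedure that learns how to divide space between two groups of objects, for all budgets at once, in near-linear total time.

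*Keywords:* Caching, Online learning, Knapsack, Switching cost, Quantization

## 1. Introduction

Web and storage caches hold objects whose sizes span several orders of magnitude, and they have a fixed number of bytes in which to hold them. Choosing the best contents is NP-hard even when all requests are known in advance. An online policy must make this choice without that knowledge, with little work per request, and without rewriting the cache too often.

Pinillo Esquivel, Alouf, Carra and Neglia [1] recently showed that learning need not be slow. Their policy qOGD handles heterogeneous sizes in constant amortized time, with optimal-order regret and bounded switching cost. Its integral version, however, respects the capacity only in expectation. They prove that this is inherent in their approach: with unequal sizes, some fractional states admit no feasible rounding that preserves the marginals [1, Appendix A]. It has remained unclear whether such guarantees are possible when the knapsack constraint must hold at every step.

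In this paper, we show that they are, up to logarithmic factors in the regret, for static and switching comparators. Our policy does not round a fractional state. It arranges the objects in a tree and learns, at each node, how to divide a byte budget between the two subtrees.

Our contributions are the following:

- **Exact benchmark.** qBT is always feasible and competes, on every time interval, with every feasible set of whole objects. It needs no approximation factor and no spare capacity.
- **Low switching cost.** qBT satisfies the same form of switching-cost bound as qOGD, although a single request can change an optimal knapsack solution completely.
- **Constant time.** qBT processes $T$ requests in $O(T)$ expected time, whatever the catalog, the sizes and the capacity. To our knowledge, even polylogarithmic time per request was not known for a feasible policy with sublinear regret against this benchmark.

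Section 2 states the problem and reviews earlier work. Section 3 develops the merging procedure, and Section 4 builds qBT from it. Section 5 discusses limitations and Section 6 concludes. The appendices contain the deferred proofs.

## 2. Background and Motivation

### 2.1. Problem formulation

Object $n\in[N]$ has an integer size $s_n$, with $1\le s_n\le s_{\max}\le C$. We write $s(Z)=\sum_{n\in Z}s_n$ and call $Z\subseteq[N]$ *feasible* if $s(Z)\le C$.

In round $t$ the policy holds a feasible set $Y_t$, with $Y_1=\emptyset$. It then sees a request $r_t$ with a per-byte weight $w_t$, normalized to lie in $[0,1]$. The *value* of the request is $\rho_t=w_ts_{r_t}$, and the policy earns it if $r_t\in Y_t$. For a time interval $I$, let $U_I=\sum_{t\in I}\rho_t$, and let $U=U_{[T]}$. As in [1], the requests and weights are arbitrary but fixed in advance, and a policy may move to any feasible state.

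**Definition 1 (Switching cost).** The switching cost is the expected number of bytes written,
$$S_T=\mathbb E\sum_{t<T}s(Y_{t+1}\setminus Y_t).$$

Since the cache starts empty, this is an upper bound on the switching cost as defined in [1].

**Definition 2 (Interval regret).** The regret on $I$ against a feasible set $Z$ is
$$R_I(Z)=\mathbb E\sum_{t\in I}\rho_t\big(\mathbf 1\{r_t\in Z\}-\mathbf 1\{r_t\in Y_t\}\big).$$

Our policy has one parameter, a power of two $Q$ that acts as an inverse step size. We set $L=\log_2(4NCQ)$, and $\tilde O(\cdot)$ hides a fixed power of $L$. We charge unit time for operations on $O(L)$-bit words, for real arithmetic and comparisons (including $\exp$ and $\ln$), and for drawing a uniform random number. Running times include listing the objects to insert and evict.

### 2.2. Policies based on the fractional relaxation

Carra et al. [2] and Pinillo Esquivel et al. [1] round each object independently, which can overflow the cache. Mhaisen et al. [3] keep the cache feasible, but their guarantee is relative to half of the optimum.

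A small example shows the difficulty. Take $C=10$, unit weights, and objects of sizes $6,5,5$ requested $11,10,10$ times per cycle. The fractional optimum holds the first object and four further bytes. Discarding the incomplete part leaves a reward of $66$ per cycle, whereas the two smaller objects earn $100$.

### 2.3. Policies that solve knapsack instances

General reductions turn approximation schemes into no-regret learners [4, 5, 6]. One can also run multiplicative weights on the knapsack dynamic program [7], or approximate such a program by step functions, as Beaglehole et al. do for resource allocation [8]. These methods take polynomial or pseudo-polynomial time per round.

Faster solvers do not by themselves close the gap. Regret of order $\sqrt T$ calls for accuracy $\epsilon$ of order $T^{-1/2}$, and dynamic knapsack structures have update times polynomial in $1/\epsilon$ [9, 10].

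### 2.4. Motivation

Table 1 summarizes these results. Switching cost is a separate obstacle. Lazy learners [4, 11] change their decision rarely, but each change may rewrite all $C$ bytes, and accurate knapsack solutions are inherently sensitive to their input [12]. We need a policy in which large rewrites are proportionally rarer than small ones.

**Table 1:** Online-learning policies for whole objects of heterogeneous sizes.

| Policy | Capacity respected | Benchmark | Time per request |
|---|---|---|---|
| OGB [2] | in expectation | optimum | $O(\log N)$ amortized |
| qOGD with Poisson rounding [1] | in expectation | optimum | $O(1)$ amortized |
| Optimistic policies [3] | always | half of the optimum | polynomial |
| Knapsack-based learners [4, 5, 7] | always | optimum | (pseudo-)polynomial |
| **qBT** | **always** | **optimum** | **$O(1)$ expected amortized** |

## 3. Beyond Fractional States: Coherent Profiles

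Let $h=\max\{1,\lceil\log_2C\rceil\}$ and $W=2^h$, so that $C\le W\le 2C$. A *budget* is an integer in $[0,W]$. For $m\ge1$, let $\nu(m)$ be the largest $i$ such that $2^i$ divides $m$. A *dyadic interval of level $i$* has the form $(m-2^i,m]$ with $i\le\nu(m)$. Every range $(c',c]$ of budgets is a disjoint union of at most $2h$ dyadic intervals.

### 3.1. Profiles and their quantization

We summarize a group of objects by the reward credited to it under each possible budget.

**Definition 3 (Coherent profile).** A *profile* is a function $G(c,t)$ of budget and time with $G(c,0)=G(0,t)=0$ and
$$0\le\Delta_tG(c)\le\rho_t,\qquad\text{where }\Delta_tG(c):=G(c,t)-G(c,t-1).$$
It is *$E$-coherent* if, for all $c'\le c$ and $\tau\le t$,
$$G(c,t)-G(c,\tau)\ \ge\ G(c',t)-G(c',\tau)-E. \tag{1}$$

Thus a larger budget does almost as well as a smaller one on every time interval. The offline knapsack value lacks this property, but we will see that a learner can enforce it. Its benefit is that the entire evolution of the profile can be approximated by a few range updates.

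For $J=(l,m]$, put $D_J(t)=G(m,t)-G(l,t)$. Fix a set of *checkpoint* times containing $0$. At a checkpoint $t$, define
$$k_J(t)=\Big\lfloor\frac1{4E}\max_{\text{checkpoints }\tau\le t}D_J(\tau)\Big\rfloor,\qquad \hat G(c,t)=4E\sum_Jk_J(t). \tag{2}$$
The sum runs over the at most $h$ dyadic intervals into which the binary expansion of $c$ divides $(0,c]$.

**Lemma 1 (Quantization).** *Let $G$ be $E$-coherent. At every checkpoint $t$:*

1. *for each level, the counters $k_J(t)$ of that level sum to at most $G(W,t)/E$;*
2. *$|\hat G(c,t)-G(c,t)|\le4hE$ for all $c$.*

*The counters never decrease, and a unit increase of one counter adds $4E$ to $\hat G$ on a possibly empty range of consecutive budgets.*

*Proof.* Coherence gives $4Ek_J-E\le D_J(t)\le4Ek_J+4E$. Summing over the decomposition of $(0,c]$ proves item 2.

For item 1, suppose that $n\ge1$ intervals of the level have $k_J\ge1$. The rest of $(0,W]$ consists of at most $n+1$ ranges. By (1) with $\tau=0$, each of these contributes at least $-E$ to $G(W,t)$. Hence
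$$G(W,t)\ \ge\ 4E\sum_Jk_J-(2n+1)E\ \ge\ E\sum_Jk_J .$$

Finally, $(m-2^i,m]$ occurs in the decomposition of $(0,c]$ exactly when $i=\nu(m)$ and $m\le c<m+2^i$. ∎

### 3.2. Merging two profiles

Fix an integer *cap* $K\le C$, and write $\bar c=\min\{c,K\}$ and $R=QK$. We are given two profiles $A$ and $B$. Each request has value at most $K$ and changes at most one of them.

Time is divided into *epochs*. An epoch ends as soon as its requests have total value at least $R$. Its value is therefore less than $2R$, and a completed epoch contains at least $Q$ requests. The merge runs for one *phase*, which consists of at most $Q$ epochs. We use the constants
$$\alpha=\frac1{4Q},\qquad \delta=2+\ln\big(8Q(h+2)\big),\qquad \kappa=2h\delta,$$
$$E=3\kappa R,\qquad \Lambda=16hE+R\Big(2+\ln\frac{W+1}{\alpha}\Big).$$
Let $\hat A$ and $\hat B$ be the quantizations (2), with the ends of epochs as checkpoints.

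The output is $H(c,t)=R\ln V(c,t)$, where $V(0,t)=1$. All budgets start *inactive*, and an inactive budget $c\ge1$ has $V(c,t)=V(c-1,t)$. An *active* budget $m$ has
$$V(m,t)=\sum_{i=0}^{\nu(m)}\lambda_{m,i}\,V(m-2^i,t)+\mu_mX_m(t), \tag{3}$$
with nonnegative coefficients. The sum lets $m$ imitate smaller budgets. The last term lets it divide $\bar m$ bytes between $A$ and $B$:
$$X_m(t)=\sum_{a\in\mathcal P_m}e^{\phi_m(a,t)/R},\qquad \phi_m(a,t)=A(a,t)+B(\bar m-a,t)+\Lambda\gamma_{m,a}. \tag{4}$$

Here $\mathcal P_m\subseteq\{0,\dots,\bar m\}$ is a *pool* of candidate divisions. The *priorities* $\gamma_{m,a}$ are independent geometric variables, with $\Pr(\gamma\ge j)=2^{-j}$ for integers $j\ge0$, which we then clip at $2h+2$. Their role is to let a few divisions dominate all the others. We write $\hat\phi_m$ for $\phi_m$ with $\hat A,\hat B$ in place of $A,B$.

Coefficients and pools change only through Algorithm 1.

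> **Algorithm 1: Merge maintenance** (at the end of epochs $1,\dots,Q-1$)
>
> 1. *Activate.* After the first epoch, activate $W$. While there are consecutive elements $l<m$ of $\{0\}\cup\{\text{active budgets}\}$ with $m-l\ge2$ and $H(m,t)-H(l,t)\ge4\kappa R$, activate $(l+m)/2$. A newly active budget $c$ has $\lambda_{c,0}=1$ and all other coefficients zero.
> 2. *Refresh.* For each active $m$, set $\mathcal P_m=\{a:\hat\phi_m(a,t)\ge\max_{a'}\hat\phi_m(a',t)-\Lambda\}$. Rescale $\mu_m$ so that $\mu_mX_m(t)$ is unchanged.
> 3. *Share.* For each active $m$, change the coefficients so that each of the $\nu(m)+2$ terms $\theta$ of (3) becomes $(1-\alpha)\theta+\alpha V(m,t)/(\nu(m)+2)$.

No step changes any value $V(c,t)$. Step 3 is the fixed-share update of Herbster and Warmuth [13].

**Theorem 1 (Merge).** *Suppose that $A$ and $B$ are $E$-coherent. For every choice of priorities, $H$ is a profile with the following properties.*

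1. *Coherence: $H$ is $\kappa R$-coherent.*
2. *Sparsity: when $e$ epochs have been completed, at most $2e$ budgets are active.*
3. *Near-optimality: if $a+b\le\bar c$, then $H(c,t)\ge A(a,t)+B(b,t)-O(L^5)R$.*
4. *Attainability: there are distributions $p_t(\cdot\mid c)$ on pairs $(a,b)$ with $a+b\le\bar c$, determined once request $t$ has been processed, such that*
$$\Delta_tH(c)\le\mathbb E_{(a,b)\sim p_{t-1}(\cdot\mid c)}\big[\Delta_tA(a)+\Delta_tB(b)\big]+\frac{\rho_t}{8Q}. \tag{5}$$
*During the first epoch they are concentrated on $(0,0)$. Unless request $t$ ends an epoch, $p_t\ge e^{-\rho_t/R}p_{t-1}$ pointwise.*

*Sketch of the proof.* Sharing makes budget $m$ track each budget $m-2^i$ on all time intervals. Any two budgets are joined by at most $2h$ such links, so $H$ is coherent. Lemma 1 then limits the number of activations. Sharing also makes $m$ track its best division. The full proof is in Appendix A. ∎

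The coherence error of the output does not inherit the errors of the inputs. This allows us to compose merges to logarithmic depth without multiplying the errors.

## 4. Our Algorithm: Quantized Budget Tree (qBT)

We first state the guarantees and then construct the policy.

**Theorem 2 (Guarantees of qBT).** *For every power of two $Q$, qBT stores a feasible set of whole objects in every round. For every horizon $T$ and every sequence of requests and weights:*

1. *$R_I(Z)=\tilde O(QC+U_I/Q)$ for every interval $I$ and every feasible $Z$;*
2. *$S_T\le U/Q$;*
3. *the expected total running time is $O(T)$.*

**Corollary 1 (Static and $S$-switch regret).** *Given $S\ge0$ and a bound $\bar U\ge U$, qBT can be tuned so that its regret against any sequence of feasible sets with at most $S$ switches is $\tilde O(\sqrt{C(S+1)\bar U})$, while $S_T\le\sqrt{C(S+1)\bar U}$.*

*Proof.* Let $Q\ge1$ be the least power of two that is at least $\sqrt{\bar U/(C(S+1))}$. If $\bar U\ge C(S+1)$, sum item 1 over the at most $S+1$ intervals on which the comparator is constant. Otherwise the trivial regret bound $\bar U$ suffices. Item 2 gives the switching cost in both cases. ∎

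**Remark 1.** One may always take $\bar U=s_{\max}T$. For unit sizes and weights, with $C<N/2$ and $S=o(T)$, every policy has worst-case regret $\Omega(\sqrt{C(S+1)T})$ as $T\to\infty$ [1, Lemma 9]. Scaling the sizes and the capacity shows that our bound is optimal up to logarithmic factors. To count object hits, let $s_{\min}$ be the smallest size and take $w_t=s_{\min}/s_{r_t}$. The regret is then $\tilde O(\sqrt{(C/s_{\min})(S+1)T})$ hits.

Sections 4.1–4.3 construct a *base policy* with a static regret bound and polylogarithmic time per request. Section 4.4 derives Theorem 2 from it.

### 4.1. The budget tree

The *class* of object $n$ is the least power of two $\sigma\ge s_n$. There are at most $h+1$ classes. Give each object a binary address consisting of:

- its class index, in $\lceil\log_2(h+1)\rceil$ bits;
- $h$ independent uniformly random bits;
- its identifier, in $\lceil\log_2N\rceil$ bits;
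- a final $0$.

The addresses are leaves of a complete binary tree of depth $d=O(L)$, whose other leaves are empty. Because of the final bit, no two objects share a parent. Grouping by size and then splitting at random is a device from subset-sum algorithms [14].

Nodes above the class roots have cap $C_v=C$. A node $j\ge0$ levels below the root of class $\sigma$ has cap
$$C_v=\min\big\{C,\ 6\cdot2^{\max\{h-j,0\}}+\ell\sigma\big\},\qquad \ell=\lceil\log_2(2(h+1)WQ)\rceil. \tag{6}$$
Caps do not increase down the tree, and every object below $v$ has size at most $C_v$. Subtrees for unused class indices receive no requests and store nothing. We write $Z_v$ for the objects of $Z$ below $v$.

**Lemma 2 (Caps).** *Fix a feasible $Z$. With probability at least $1-1/Q$, every node $u$ satisfies*
$$s(Z_u)\le C_u\qquad\text{and}\qquad\sum_{v\text{ in the subtree of }u,\ Z_v\ne\emptyset}C_v=O(L^2)\,C_u. \tag{7}$$

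The proof is in Appendix B.

Each node $v$ maintains a profile $G_v$ from its last *reset* onward, as follows.

- At the leaf of object $n$, $G_v(c,t)$ is $\mathbf 1\{c\ge s_n\}$ times the value of the requests for $n$ since the reset. Empty leaves have profile zero.
- An internal node merges the profiles of its children, on the requests routed through it, with $K=C_v$ and $R_v=QC_v$. On completing a phase, it resets all its proper descendants and begins a new phase with fresh priorities. Its profile is the sum of the outputs $H$ of its phases since its own last reset, each held constant after its phase ends.

The root is never reset.

**Lemma 3.** *The hypothesis of Theorem 1 holds in every phase of every node.*

*Proof.* We use induction on height. Leaf profiles are $0$-coherent. Let $u$ be an internal child of $v$. A phase of $v$ has value less than $2QR_v$, and a completed phase of $u$ has value at least $QR_u$. So $u$ begins at most $1+2R_v/R_u$ phases during one phase of $v$. Each has a $\kappa R_u$-coherent output, and coherence errors add under sums. The total error is at most $\kappa(R_u+2R_v)\le3\kappa R_v$. ∎

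### 4.2. From profiles to cache states

Define a distribution $\pi_{v,t}(c)$ on assignments of budgets to the subtree of $v$. Give $v$ the budget $c$, draw $(a,b)\sim p_{v,t}(\cdot\mid c)$, and recurse independently in the two children with budgets $a$ and $b$. An object is stored when its leaf receives at least its size. By induction, the objects stored below $v$ occupy at most $\min\{c,C_v\}$ bytes.

The base policy maintains a sample from $\pi_{\mathrm{root},t}(C)$, so it is always feasible. After each request it calls Algorithm 2 at the root. This is a nodewise version of the shrinking-dartboard coupling [11]. Letting larger subtrees move more slowly follows work on metrical task systems on trees [15].

> **Algorithm 2: Update$(v,c)$**
>
> 1. If $v$ is a leaf, stop.
> 2. If request $t$ ends an epoch of $v$, redraw the subtree from $\pi_{v,t}(c)$ and stop.
> 3. If $v$ is in the first epoch of a phase, stop.
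> 4. Let $\xi=e^{-\rho_t/R_v}$. With probability $1-\xi$, draw $(a,b)$ from $\big(p_{v,t}(\cdot\mid c)-\xi p_{v,t-1}(\cdot\mid c)\big)/(1-\xi)$, redraw both child subtrees with these budgets, and stop.
> 5. Otherwise, call Update on the child containing $r_t$, with its current budget.

Line 4 uses a valid distribution by Theorem 1(4).

**Theorem 3 (Distribution and switching cost).** *Given the addresses and priorities, the assignment after request $t$ has distribution $\pi_{\mathrm{root},t}(C)$. The base policy has $S_T\le2dU/Q$.*

*Proof.* We show by induction on height that Update turns a sample of $\pi_{v,t-1}(c)$ into a sample of $\pi_{v,t}(c)$. The call reaches $v$ only if no proper ancestor ends an epoch, so $v$ is not reset in this round.

The claim is immediate in lines 1–3. Otherwise the new pair $(a,b)$ has distribution $p_{v,t}(\cdot\mid c)$. Given that pair and the branch taken, the two child assignments are independent and correctly distributed. In line 4 this holds by construction. In line 5 it holds by induction for the child containing $r_t$, and the distribution of the other child has not changed.

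Let $U_v$ be the total value routed through $v$. There are at most $U_v/R_v$ redraws at $v$ from line 2, and at most as many in expectation from line 4. Each writes at most $C_v$ bytes, for a total of $2U_v/Q$. The values $U_v$ sum to $U$ on each level of the tree. ∎

**Theorem 4 (Static regret).** *For every feasible $Z$, the base policy satisfies*
$$R_{[T]}(Z)=O(L^7QC+L^8U/Q).$$

*Proof.* Fix the addresses and priorities. At the leaf of $r_t$, the increment $\Delta_tG_v(c)$ equals the reward earned with budget $c$. Applying (5) along the path to this leaf, and using Theorem 3, gives
$$\Delta_tG_{\mathrm{root}}(C)\le\rho_t\Pr(r_t\in Y_t)+\frac{d\rho_t}{8Q}.$$
The expected reward is therefore at least $G_{\mathrm{root}}(C,T)-dU/(8Q)$.

Suppose now that (7) holds. Put $c_{\mathrm{root}}=C$ and $c_v=s(Z_v)$ for the other nodes. Let $\Gamma_v$ be the sum of all increments of $G_v(c_v,\cdot)$ over the run, disregarding resets. Then $\Gamma_{\mathrm{root}}=G_{\mathrm{root}}(C,T)$, the values $\Gamma_v$ at the leaves sum to the reward of $Z$, and $\Gamma_v=0$ whenever $c_v=0$.

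Let $\Pi_v$ be the number of phases begun by an internal node $v$, and let $v',v''$ be its children. Applying Theorem 1(3) at the last round of each phase, complete or not, yields
$$\Gamma_v\ge\Gamma_{v'}+\Gamma_{v''}-O(L^5)\,QC_v\Pi_v. \tag{8}$$

Apart from the initial one, a phase of $v$ begins only when $v$ or one of its ancestors completes a phase. A completed phase of $u$ has value at least $Q^2C_u$. Hence
$$\Pi_v\le1+\sum_{u}\frac{U_u}{Q^2C_u},$$
where $u$ ranges over $v$ and its ancestors.

Sum (8) over the internal nodes with $Z_v\ne\emptyset$, exchange the order of summation, and apply (7). The reward of $Z$ exceeds $\Gamma_{\mathrm{root}}$ by at most
$$O(L^5)\,Q\Big(L^2C+\sum_u\frac{U_u}{Q^2C_u}\,L^2C_u\Big)=O(L^7QC+L^8U/Q).$$
The event that (7) fails adds at most $U/Q$ to the expected regret. ∎

### 4.3. Optimized implementation

**Theorem 5 (Time complexity).** *The base policy can be implemented in $\tilde O(T)$ expected total time. After $n$ requests it stores at most $n/Q$ objects.*

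*Sketch of the proof.* Consider a phase of a node that receives $n$ requests. The phase has $O(n/Q)$ active budgets. By Lemma 1, each of them can maintain its pool through $O(Q)$ range updates. Exact profile values are needed only $O(Q)$ times in expectation, and each evaluation of the subtree costs $\tilde O(n/Q)$. Both products are $\tilde O(n)$. The full proof is in Appendix C. ∎

### 4.4. Interval regret and constant time

Two standard transformations complete the construction: geometric restarts [16] and subsampling [1, Section 6.3].

*Proof of Theorem 2.* **Restarts.** Cut the sequence into *slots*, each ending as soon as its value reaches $QC$. For $i=0,\dots,\log_2Q$, simulate a copy of the base policy that is restarted every $2^i$ slots.

Give the copies weights $\omega_i$, initially equal. After each request, multiply $\omega_i$ by $e^{g_i/(QC)}$, where $g_i\in\{0,\rho_t\}$ is the reward of copy $i$. At the end of each slot, replace $\omega_i$ by $(1-\alpha)\omega_i$ plus $\alpha$ times the mean weight.

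The real cache follows one copy, whose index has distribution proportional to $\omega$. As in Algorithm 2, we maintain the index by redrawing it at slot ends, and otherwise drawing from the residual distribution with probability $1-e^{-\rho_t/(QC)}$.

By Hoeffding's lemma, each request increases $\Phi=QC\ln\sum_i\omega_i$ by at most the weighted mean reward plus $\rho_t/(8Q)$. Call the $2^i$ slots between two restarts of copy $i$ a *block*. At the start of a block, copy $i$ has at least a fraction $\alpha/(1+\log_2Q)$ of the weight. Within the block, sharing reduces its weight by a factor no smaller than $(1-\alpha)^Q\ge1/2$. So over the block, $\Phi$ increases by at least the reward of copy $i$ minus $O(LQC)$. By Theorem 4, the regret on a block $I'$ is $O(L^7QC+L^8U_{I'}/Q)$.

An interval $I$ consists of at most two partial slots, of total value at most $4QC$, and at most $2(1+\log_2Q)+U_I/(Q^2C)$ blocks. Therefore
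$$R_I(Z)=O(L^8)\,(QC+U_I/Q). \tag{9}$$

The copies together write $O(L^2U/Q)$ bytes in expectation. The index is redrawn at most $2U/(QC)$ times in expectation, which adds at most $2U/Q$ bytes.

For the running time, consider a period of at most $Q$ slots between simultaneous restarts of all copies, and suppose it contains $n$ requests. It has $O(Q)$ index redraws in expectation. By Theorem 5, each involves $O(n/Q)$ objects. The total expected time thus remains $\tilde O(T)$.

**Subsampling.** Pass each request to the policy above independently with probability $q$, and leave the cache unchanged otherwise. This defines qBT.

The state $Y_t$ is independent of the coin for request $t$. Hence the expected regret on the sampled requests of $I$ equals $qR_I(Z)$. Conditioning on the sample and applying (9) gives
$$R_I(Z)=O(L^8)\,(QC/q+U_I/Q).$$
The switching cost is $O(L^2qU/Q)$ and the expected time is $O(T)+\tilde O(qT)$. Taking $q=L^{-b}$ for a sufficiently large absolute constant $b$ proves all three claims. ∎

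## 5. Discussion and Future Work

### 5.1. Practicality

Our result is asymptotic, and we report no experiments. The factor $L^8$ in (9) is large, and the final step obtains constant time by increasing it. Individual requests can be expensive, and qBT may fetch objects other than the one just requested. Unlike qOGD, it is analyzed in exact arithmetic. Smaller logarithmic factors and an integer implementation are natural next steps.

### 5.2. Path length

Corollary 1 charges the same amount for every switch of the comparator. Under the soft capacity constraint, qOGD has a finer bound that charges only for the bytes the comparator moves. We do not obtain this refinement, because replacing one object can change the right division of space at the root of our tree. We leave open whether it is achievable under a hard capacity with low switching cost, even with unlimited computation.

## 6. Conclusion

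A cache can store whole objects of arbitrary sizes, respect its capacity in every round, and compete with the exact knapsack optimum in constant expected amortized time. Its static and switching regret are within logarithmic factors of those attainable under a soft constraint. The proof relies on making each budget compete with smaller budgets on every time interval. This forces the evolving dynamic program to have a short quantized description, which can be maintained in near-linear total time.

## Appendix A. Analysis of the Merge

We prove two lemmas and then Theorem 1.

Request $t$ multiplies each exponential in (4) by a factor in $[1,e^{\rho_t/R}]$. By induction on $c$, the same holds for $V(c,\cdot)$. Maintenance preserves $V$, so $H$ is a profile.

Define the full sum and the value of the best division by
$$X_m^*(t)=\sum_{a=0}^{\bar m}e^{\phi_m(a,t)/R},\qquad F(c,t)=\max_{0\le a\le\bar c}\big[A(a,t)+B(\bar c-a,t)\big].$$
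With $\zeta=(2h+2)\Lambda+R\ln(W+1)=O(L^4)R$, we have
$$F(m,t)\le R\ln X_m^*(t)\le F(m,t)+\zeta. \tag{A.1}$$
Coherence of $B$ gives
$$F(c,t)\ge A(a,t)+B(b,t)-E\qquad\text{whenever }a+b\le\bar c. \tag{A.2}$$
In particular, $F(m,t)\ge F(c,t)-E$ for $m\ge c$.

Let $t_m$ be the time at which $m$ is activated, with $t_m=\infty$ if it never is.

**Lemma 4 (Pools).** *From the moment a pool is chosen until the end of the next epoch, $(1-\alpha)X_m^*\le X_m\le X_m^*$.*

*Proof.* Let $a^*\in\mathcal P_m$ maximize $\hat\phi_m$ when the pool is chosen. At that time $|\hat\phi_m-\phi_m|\le8hE$, by Lemma 1. During the next epoch, each $\phi_m(a,\cdot)$ increases by an amount in $[0,2R)$. So throughout that epoch, every $a\notin\mathcal P_m$ satisfies
$$\phi_m(a,t)-\phi_m(a^*,t)\le-\Lambda+16hE+2R=R\ln\frac{\alpha}{W+1}.$$
The omitted terms therefore sum to at most $\alpha X_m^*(t)$. ∎

**Lemma 5 (Tracking).** *Let $\Psi$ be either $X_m^*$ or $V(m-2^i,\cdot)$ with $i\le\nu(m)$. For $t_m\le\tau\le t$,*
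$$\frac{V(m,t)}{V(m,\tau)}\ge e^{-\delta}\,\frac{\Psi(t)}{\Psi(\tau)}.$$

*Proof.* Let $\tau_0\le\tau$ be the latest maintenance time, so that $\tau_0\ge t_m$. After sharing at $\tau_0$, the coefficient in (3) that corresponds to $\Psi$ is at least
$$\frac{\alpha}{h+2}\cdot\frac{V(m,\tau_0)}{\Psi(\tau_0)}.$$
For $\Psi=X_m^*$, this uses $X_m\le X_m^*$.

Fewer than $Q$ maintenance steps follow. Each sharing multiplies the coefficient by at least $1-\alpha$. By Lemma 4, each refresh multiplies $\mu_m$ by at least $1-\alpha$, and $X_m(t)\ge(1-\alpha)X_m^*(t)$. Since $(1-\alpha)^{2Q}\ge1/2$, keeping this single term of (3) gives
$$V(m,t)\ge\frac{1}{8Q(h+2)}\,V(m,\tau_0)\,\frac{\Psi(t)}{\Psi(\tau_0)}.$$
To finish, use $V(m,\tau)\le e^2V(m,\tau_0)$ and $\Psi(\tau_0)\le\Psi(\tau)$. ∎

*Proof of Theorem 1.* Activation proceeds by bisection. So once $W$ is active, the active budgets cut $(0,W]$ into dyadic intervals, which we call *cells*.

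**Coherence.** Let $J=(l,m]$ be dyadic. While $m$ is inactive, $J$ contains no active budget. Indeed, either no budget is active, or $m$ lies strictly inside a cell. In the latter case that cell contains $J$, because intersecting dyadic intervals are nested.

Thus $D_J(t)=H(m,t)-H(l,t)=0$ for $t\le t_m$. For $t_m\le\tau\le t$, Lemma 5 gives
$$D_J(t)\ge D_J(\tau)-\delta R.$$
Together, these two facts give this inequality for all $\tau\le t$. Summing over a dyadic decomposition of $(c',c]$ proves (1) with error $2h\delta R=\kappa R$.

**Sparsity.** Apply Lemma 1 to $H$ with error $\kappa R$. Every bisected cell has a positive counter, and no cell is bisected twice. At the end of epoch $e$ we have $H(W,t)\le2eR$. The number of bisections on the $h$ positive levels is therefore at most $2eh/\kappa\le e$. So at most $1+e\le2e$ budgets are active for $e\ge1$. None is active for $e=0$.

**Near-optimality.** Let $\beta=E+\zeta+(4\kappa+2+\delta)R=O(L^4)R$. We prove by downward induction on $\nu(c)$ that, for $c\ge1$,
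$$H(c,t)\ge F(c,t)-(h-\nu(c)+1)\beta. \tag{A.3}$$

By Lemma 5 and (A.1), for $t\ge t_c$ the difference $H(c,t)-F(c,t)$ is at least its value at $t_c$ minus $\zeta+\delta R$. It therefore suffices to show that, for $t\le t_c$,
$$H(c,t)\ge F(c,t)-(h-\nu(c))\beta-E-(4\kappa+2)R. \tag{A.4}$$

Up to the end of the first epoch, $H=0$ and $F<2R$, so (A.4) holds. This settles the case $c=W$.

For later $t\le t_c$, consider the last maintenance strictly before $t$. After it, $c$ lies strictly inside a cell $(l,m]$ for which $H(m,\cdot)-H(l,\cdot)<4\kappa R$. At most one epoch has elapsed since then, so
$$H(c,t)=H(l,t)\ge H(m,t)-(4\kappa+2)R.$$
Since $\nu(m)>\nu(c)$, the induction hypothesis gives $H(m,t)\ge F(m,t)-(h-\nu(c))\beta$. With $F(m,t)\ge F(c,t)-E$, this proves (A.4).

Item 3 now follows from (A.2) and (A.3). The case $c=0$ is trivial.

**Attainability.** Expand (3) recursively, and write $V(0,t)=1$ as $e^{(A(0,t)+B(0,t))/R}$. Within an epoch, this gives
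$$V(c,t)=\sum_{a+b\le\bar c}\theta_{c,a,b}\,e^{(A(a,t)+B(b,t))/R}$$
with constant nonnegative coefficients. Let $p_t(a,b\mid c)$ be the share of the term $(a,b)$ in this sum, taken after any maintenance at time $t$. In the first epoch, only $(0,0)$ occurs. We have
$$\Delta_tH(c)=R\ln\mathbb E_{p_{t-1}(\cdot\mid c)}\,e^{(\Delta_tA(a)+\Delta_tB(b))/R}.$$

The sum $\Delta_tA(a)+\Delta_tB(b)$ lies in $[0,\rho_t]$. Hoeffding's lemma bounds the right-hand side by the mean of this sum plus $\rho_t^2/(8R)$. Since $\rho_t\le K=R/Q$, this proves (5).

Finally, within an epoch no term decreases, and request $t$ multiplies the total by at most $e^{\rho_t/R}$. Hence $p_t\ge e^{-\rho_t/R}p_{t-1}$. ∎

## Appendix B. Proof of Lemma 2

Let $u$ lie $j\le h$ levels below the root of class $\sigma$. Then $s(Z_u)/\sigma$ is a sum of independent variables in $[0,1]$, with mean at most $2^{h-j}/\sigma$. By the Chernoff bound, such a sum exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. Since also $s(Z_u)\le C$, we get
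$$\Pr\big(s(Z_u)>C_u\big)\le2^{-\ell}.$$

There are at most $2(h+1)W$ such nodes, so the total failure probability is at most $1/Q$. A deeper node has the same cap as its ancestor with $j=h$, and a node above the class roots has cap $C$. This proves the first part of (7).

Assume that this part holds. A node $v$ that lies $j'$ levels below the root of class $\sigma$ has
$$C_v\le6W2^{-j'}+(6+\ell)\sigma,$$
and $Z_v\ne\emptyset$ implies $\sigma\le2s(Z_v)$.

Suppose that $u$ lies $j$ levels below a class root. On any one level of its subtree, the caps of the nodes meeting $Z$ sum to at most
$$6W2^{-j}+2(6+\ell)s(Z_u)\le12C_u+2(6+\ell)C_u=O(L)C_u.$$

If $u$ lies above the class roots, then $C_u=C$. On any one level, the corresponding sum is at most $6W(h+1)+2(6+\ell)C=O(L)C_u$.

Summing over the $O(L)$ levels completes the proof. ∎

## Appendix C. Proof of Theorem 5

Nodes are created when a request first reaches them. An object's random bits are drawn at its first request and kept in a search tree. Each request updates the value counters along its path in $\tilde O(1)$ time. A reset discards the affected subtrees, at a cost charged to their creation. We fix the addresses, which fixes all epoch and phase boundaries.

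**Pool sizes.** Consider a budget $m$ in one phase of a node. Its activation time and the profiles $A,B$ do not depend on the priorities $\gamma_{m,\cdot}$. Condition on that time and those profiles, and fix a maintenance time at which $m$ is active.

An unclipped geometric variable satisfies $\Pr(\gamma\ge x-1)\le4\Pr(\gamma>x)$ for every real $x$. Conditioning on the other priorities of $m$, we see that $a$ belongs to the pool with at most four times the probability that it is the unique maximizer of $\hat\phi_m$. The latter events are disjoint, so the expected pool size is at most $4$.

Clipping alters a priority of $m$ with probability at most $(W+1)2^{-2h-3}$, and so adds at most $1$ to this expectation. Thus the expected total size of a node's pools, at any fixed time, is at most five times the bound in Theorem 1(2).

**Finding the pools.** Each active $m$ keeps a segment tree over $\{0,\dots,\bar m\}$ that stores range maxima of $\hat\phi_m$ and supports range additions.

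The tree is expanded on demand. On the range of an unexpanded node, the part of $\hat\phi_m$ coming from $\hat A,\hat B$ is constant, so only the largest priority is needed. To expand a node, draw the largest priorities of its two halves conditionally on its own. There are $O(h)$ possible outcomes. Their probabilities follow from
$$\Pr(\text{maximum of }n\text{ priorities}\le j)=(1-2^{-j-1})^n\qquad(0\le j<2h+2).$$
This top-down generation, as in [17], has the same distribution as drawing all priorities in advance.

A range addition takes $\tilde O(1)$ time. Listing the pool takes $\tilde O(1)$ time per element, by descending only into nodes whose maximum passes the threshold.

By Lemma 1, $\hat A$ and $\hat B$ undergo at most $2(h+1)\cdot2QR/E=O(Q)$ range additions per phase. Each is also a range addition to $\hat\phi_m$, and a newly active budget replays the earlier ones. Including refreshes and sharing, an active budget therefore costs $\tilde O(Q)$ expected time per phase.

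A phase with $n$ requests completes at most $n/Q$ epochs, so it has at most $2n/Q$ active budgets. Their total expected cost is $\tilde O(n)$.

**Evaluating a subtree.** Profiles are step functions of the budget, stored as sorted lists. Each node stores the sum of the outputs of its completed phases since its last reset.

To evaluate a node that is past its first epoch, evaluate its children and then compute (3) for the active budgets in increasing order. Each term $V(m-2^i,t)$ and each pool element needs $O(1)$ binary searches. A node in its first epoch has $H=0$ and needs no recursion.

Consider again a phase of $v$ with $n$ requests, of which $n_u$ pass through an internal node $u$ of its subtree. All proper descendants were reset when this phase began. By Theorem 1(2), the lists and pools needed at $u$ have expected size $O(n_u/Q)$, and we recurse below $u$ only if $n_u\ge Q$. Since $\sum_un_u\le dn$, evaluating the current phase of $v$ takes $\tilde O(n/Q)$ expected time.

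The same bound covers the other operations that accompany an evaluation:

- The counters (2) can change only for dyadic intervals that contain a breakpoint, and there are at most $h+1$ such intervals per breakpoint. Each counter is $O(Q)$, so it can be found by binary search.
- The activation test scans the active budgets.
- The distribution $p_{u,t}(\cdot\mid c)$ is obtained by passing probability mass through the terms of (3), in decreasing order of active budget.
- A redraw does this once at each node visited, and stops at nodes in their first epoch. Removing the old objects is charged to their insertion.

Adding a completed phase to the stored sum also fits this bound if the sum is kept in a search tree of jumps with prefix sums.

**Number of evaluations.** Node $v$ starts an evaluation at the end of each of its at most $Q$ epochs. It starts two more whenever line 4 of Algorithm 2 redraws. We toss those coins before processing the request, so that $p_{v,t-1}$ can be computed beforehand and $p_{v,t}$ afterwards.

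The coins are independent of the priorities, and they cause at most $2Q$ redraws per phase in expectation. The evaluations therefore cost $O(Q)\cdot\tilde O(n/Q)=\tilde O(n)$ per phase. Each request belongs to one phase at each of $d$ nodes, so the total expected time is $\tilde O(T)$.

**Stored objects.** An object can be stored only if its parent has completed an epoch. No other object lies below that parent, so the object has been requested at least $Q$ times. After $n$ requests, at most $n/Q$ objects are stored. ∎
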